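\documentclass[11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Intv}{\mathit{Intv}}
\newcommand{\st}{\mathsf{s}}
\newcommand{\en}{\mathsf{e}}
\newcommand{\wi}{w_{\mathit{init}}}
\newcommand{\wf}{w_{\mathit{fin}}}
\newcommand{\Word}{\mathsf{Word}}

\title{A short undecidability proof for future timeline-based planning\\
over dense temporal domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In timeline-based planning, one looks for timed sequences of values of state
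variables that satisfy a given set of synchronization rules. Bozzelli,
Molinari, Montanari, and Peron showed, by simulating two-counter machines, that
over dense time this problem is undecidable even under the \emph{future
semantics} of trigger rules, with one state variable, and with all intervals
unbounded or left-closed at $0$. We give a simpler proof of their theorem. A
sliding time window of length one holds a queue, and a single trigger rule
removes a word from its front and appends a word to its back. The reduction
needs just one further, trigger-less, rule, and it places no constraint on the
value transitions of the variable.
\end{abstract}

\section{Introduction}

\emph{Timeline-based planning} (TP) describes a system by the histories of its
components~\cite{Muscettola94,MayerOU16}. A component is a \emph{state
variable}, and its history is a \emph{timeline}: a finite sequence of
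\emph{tokens}, each giving a value and the time for which it is held.
Requirements are stated as \emph{synchronization rules}. A \emph{trigger-less
rule} asks for some tokens whose endpoints meet given timing constraints. A
\emph{trigger rule} makes such a request once for every token with a given
value.

Over discrete time, plan existence is
$\mathbf{EXPSPACE}$-complete~\cite{GiganteMCO17}. Over dense time it is
undecidable~\cite{BozzelliMMP18a,BozzelliMMPW20}. Decidability returns when two
restrictions are combined~\cite{BozzelliMMP18b}: the requested tokens may not
start before the trigger (\emph{future semantics}), and each of them occurs in
at most one constraint between tokens (\emph{simple rules}). Bozzelli, Molinari,
Montanari, and Peron~\cite{BozzelliMMP19} proved that the first restriction
alone is not enough; the result also appears
in~\cite{BozzelliMMP20,BozzelliMP22}. The proof in~\cite{BozzelliMMP19}, which
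is the simplest one known to us, encodes the runs of a Minsky machine. The
transition function of the variable enforces a format for configurations. Four
families of trigger rules then handle the spacing of configurations and the
preservation, increment, and decrement of counters, and counter values are
compared by constructing bijections between tokens.

Two earlier ideas are reused here. The first is to store an unbounded word in
one time unit and to copy it by constraints of distance exactly one. It goes
back to work on timed automata and real-time logics~\cite{AlurD94,AlurH94}, and
it has been applied to FIFO channels many
times~\cite{LasotaW08,OuaknineW07,BouyerBC06,BrihayeEGHMS16}. In particular, the
encoding in~\cite{BrihayeEGHMS16} places each read one time unit after the
matching write. The second idea comes from~\cite{BozzelliMMP19}: a rule that
fixes \emph{both} endpoints of the requested tokens leaves no room for spurious
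tokens between them.

In this paper, we prove the theorem of~\cite{BozzelliMMP19} by applying these
ideas to Post's normal systems, whose only operation is to delete a prefix $u$
of a word and append a suffix $v$. The word is kept in a window $[t,t+1]$. If
$u$ occupies $[t,t']$, we ask that $v$ occupy $[t+1,t'+1]$. Sliding the window to
$[t',t'+1]$ then performs the whole step. The rest of the word stays where it
is, so it needs no copying or counting. Nor do timelines need a prescribed
format, since the proof only reads the windows that the rule leads to. The
result is a domain with two rules. Our rules name several tokens in one
existential statement, as the TP formalism allows, whereas those
of~\cite{BozzelliMMP19} name only one. The only result we use without proof is
the undecidability of string rewriting.

\section{Preliminaries}\label{sec:preliminaries}

We write $\Intv$ for the set of intervals of non-negative reals with endpoints
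in $\Nat\cup\{\infty\}$. Its subset $\Intv_{(0,\infty)}$ consists of the
intervals that are unbounded or are left-closed with left endpoint $0$. For an
alphabet $A$, the sets of finite words and of non-empty finite words are $A^*$
and $A^+$, and $|w|$ is the length of $w$.

\subsection{The TP Problem}

We follow the definitions of~\cite{BozzelliMMP19}, specialized to one state
variable. We omit the atoms that compare a time with an absolute constant, since
the reduction does not use them.

\begin{definition}
A \emph{state variable} $x=(V,T,D)$ has a finite set $V$ of values, a
\emph{transition function} $T:V\to 2^V$, and a \emph{constraint function}
$D:V\to\Intv$. A \emph{token} is a pair $(v,d)$ with value $v\in V$ and duration
$d\in D(v)$. A \emph{timeline} is a non-empty finite sequence of tokens
$\pi=(v_0,d_0)\cdots(v_n,d_n)$ with $v_{i+1}\in T(v_i)$ for $i<n$. Its $i$-th
token \emph{starts} at time $\sum_{h<i}d_h$ and \emph{ends} at time
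$\sum_{h\le i}d_h$.
\end{definition}

Rules refer to the tokens of a timeline by \emph{names} $o,o',p_1,\ldots$, and
different names may denote the same token. The start and end times of the token
named $o$ are written $\st(o)$ and $\en(o)$.

\begin{definition}
An \emph{atom} $o_1\le^{e_1,e_2}_I o_2$, with $e_1,e_2\in\{\st,\en\}$ and
$I\in\Intv$, asserts that $e_2(o_2)-e_1(o_1)\in I$. An \emph{existential
statement} $\exists o_1[x=v_1]\cdots\exists o_n[x=v_n].\,\mathcal C$, with
$\mathcal C$ a conjunction of atoms, asserts that the timeline has tokens
$o_1,\ldots,o_n$, with values $v_1,\ldots,v_n$, that satisfy $\mathcal C$.
\end{definition}

\begin{definition}
Let $\mathcal E_1,\ldots,\mathcal E_k$ be existential statements. A
\emph{trigger-less rule} $\top\to\mathcal E_1\vee\cdots\vee\mathcal E_k$ has no
free names, and it holds in a timeline if some $\mathcal E_i$ does. A
\emph{trigger rule} $o[x=v]\to\mathcal E_1\vee\cdots\vee\mathcal E_k$ has only
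the \emph{trigger} $o$ free on its right-hand side. It holds if, for each token
$o$ with value $v$, some $\mathcal E_i$ holds. Under the \emph{future
semantics}, the tokens that witness $\mathcal E_i$ must in addition start at
time $\st(o)$ or later.
\end{definition}

A \emph{TP domain} $P=(\{x\},R)$ consists of the variable and a finite set $R$
of rules. A \emph{plan} of $P$ is a timeline in which all the rules hold. It is
a \emph{future plan} if the trigger rules hold under the future semantics. The
\emph{future TP problem} asks whether a given domain has a future plan.

\section{Undecidability of the future TP problem}\label{sec:undecidability}

This section proves the main theorem of~\cite{BozzelliMMP19}.

\begin{theorem}\label{thm:main}
The future TP problem is undecidable, even for domains that have one state
variable and only use intervals in $\Intv_{(0,\infty)}$.
\end{theorem}

We reduce from reachability in \emph{normal systems}~\cite{Post43}. An instance
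consists of a finite alphabet $A$, a finite set $N\subseteq A^+\times A^+$ of
\emph{productions}, and two words $\wi,\wf\in A^+$. The \emph{steps} of the
system are
\[
  uz\longrightarrow zv\qquad\text{for }(u,v)\in N\text{ and }z\in A^*,
\]
and the question is whether $\wi\longrightarrow^*\wf$. The following fact is
classical. We recall the usual rotation argument, to confirm that non-empty
words suffice.

\begin{lemma}[Post]\label{lem:post}
Reachability in normal systems is undecidable.
\end{lemma}

\begin{proof}
For a finite set $S\subseteq B^+\times B^+$, write $yuz\Rightarrow yvz$ when
$(u,v)\in S$ and $y,z\in B^*$. It is undecidable, given $S$ and $w,w'\in B^+$,
whether $w\Rightarrow^*w'$ (\cite{Post47}; see also~\cite[Chapter~7]{DavisSW94}).
Add a new letter $\$$ to $B$ to obtain $A$, and let
$N=S\cup\{(a,a)\mid a\in A\}$. Then $w\Rightarrow^*w'$ iff
$w\$\longrightarrow^*w'\$$. Indeed, the productions $(a,a)$ rotate a word, so
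$yuz\$\longrightarrow^*uz\$y\longrightarrow z\$yv\longrightarrow^*yvz\$$ for
$(u,v)\in S$. Conversely, each word reachable from $w\$$ has the form $z\$y$
with $w\Rightarrow^*yz$: a rotation leaves $yz$ unchanged, and a production from
$S$ turns $uz'\$y$ into $z'\$yv$, where $yuz'\Rightarrow yvz'$.
\end{proof}

Theorem~\ref{thm:main} follows from this lemma and the next proposition.

\begin{proposition}\label{prop:main}
From an instance $(A,N,\wi,\wf)$ one can compute, in polynomial time, a domain
$P=(\{x\},R)$ that has a future plan iff $\wi\longrightarrow^*\wf$. All the
intervals of $P$ are in $\Intv_{(0,\infty)}$, and $R$ consists of one trigger
rule and one trigger-less rule.
\end{proposition}

\begin{proof}
The variable $x=(V,T,D)$ has the values $V=A\cup\{\#\}$, where $\#\notin A$, and
$T(v)=V$ for all $v\in V$. Tokens with a value $a\in A$ are called
\emph{letter tokens}, and we put $D(a)=\left]0,\infty\right[$. Tokens with value
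$\#$ are called \emph{markers}, and we put $D(\#)=\left[0,\infty\right[$.

A timeline \emph{spells} the word $a_1\cdots a_n\in A^*$ \emph{on} $[r,t]$ if
there are times $r=r_0<r_1<\cdots<r_n=t$ such that, for $1\le i\le n$, some token
with value $a_i$ starts at $r_{i-1}$ and ends at $r_i$. (For the empty word this
means $r=t$.) A timeline that spells $z$ on $[r,s]$ and $v$ on $[s,t]$ clearly
spells $zv$ on $[r,t]$. Prefixes can also be removed.

\begin{claim}\label{cl:prefix}
If a timeline spells $w$ on $[r,t]$ and $u$ on $[r,s]$, with $s\le t$, then
$w=uz$ for a word $z$ that it spells on $[s,t]$. In particular, if $s=t$ then
$w=u$.
\end{claim}

\noindent
Indeed, letter tokens have positive duration, so at most one of them starts at
any given time. The two chains of tokens that start at $r$ therefore agree for
as long as both continue. As $s\le t$, the chain for $u$ is an initial part of
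the chain for $w$, and the remaining tokens spell $z$.

\paragraph{Definition of the rules.}
Let $\tau$ and $\tau'$ be start or end times of named tokens. We can express
$\tau'=\tau$ by the two atoms $\tau'-\tau\in\left[0,\infty\right[$ and
$\tau-\tau'\in\left[0,\infty\right[$. We can express $\tau'=\tau+1$ by the two
atoms $\tau'-\tau\in[0,1]$ and $\tau'-\tau\in\left[1,\infty\right[$. For a word
$w=a_1\cdots a_n\in A^+$ and terms $\alpha,\beta$, each of the form $\tau$ or
$\tau+1$, let $\Word(w;\alpha,\beta)$ abbreviate
\[
  \exists p_1[x=a_1]\cdots\exists p_n[x=a_n].\;\;
  \st(p_1)=\alpha\;\wedge\;\bigwedge_{i=1}^{n-1}\st(p_{i+1})=\en(p_i)
  \;\wedge\;\en(p_n)=\beta .
\]
This says exactly that the timeline spells $w$ on $[\alpha,\beta]$. Each use of
the abbreviation has fresh names $p_i$, whose quantifiers are moved to the front
of the enclosing existential statement. The two rules of $R$ are as follows (see
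Figure~\ref{fig:step}).
\begin{align}
  \top\;\to\;{}&\exists o[x=\#].\;\Word\bigl(\wi;\,\st(o),\,\st(o)+1\bigr)
  \tag{Init}\label{rule:init}\\[1ex]
  o[x=\#]\;\to\;{}&\Word\bigl(\wf;\,\st(o),\,\st(o)+1\bigr)\;\vee
  \tag{Step}\label{rule:step}\\
  &\bigvee_{(u,v)\in N}\exists o'[x=\#].\;\Bigl(o\le^{\st,\st}_{[0,1]}o'
    \;\wedge\;\Word\bigl(u;\,\st(o),\,\st(o')\bigr)\notag\\
  &\hspace{11em}\wedge\;\Word\bigl(v;\,\st(o)+1,\,\st(o')+1\bigr)\Bigr)\notag
\end{align}
The construction takes polynomial time, and all its intervals are in
$\Intv_{(0,\infty)}$. The atoms of~\eqref{rule:step} already force every
quantified token to start at time $\st(o)$ or later. Hence the plans of $P$ are
exactly its future plans.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.8cm,y=0.8cm]
  \fill[black!10] (0,0) rectangle (6,0.8);
  \fill[black!10] (9,0) rectangle (15,0.8);
  \foreach \lft/\rgt/\val in {0/3/a,3/6/b,6/9/c,9/11/b,11/13/b,13/15/a}{
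    \draw (\lft,0) rectangle (\rgt,0.8);
    \path (\lft,0.4) -- node {$\val$} (\rgt,0.4);
  }
  \foreach \mk in {0,6}{
    \draw[line width=1.8pt] (\mk,0) -- (\mk,1) node[above] {$\#$};
  }
  \node[below] at (0,0) {\strut$t$};
  \node[below] at (6,0) {\strut$t'$};
  \node[below] at (9,0) {\strut$t+1$};
  \node[below] at (15,0) {\strut$t'+1$};
  \draw[|-|] (0,2) -- node[above] {window before the step: $abc$} (9,2);
  \draw[|-|] (6,-1.1) -- node[below] {window after the step: $cbba$} (15,-1.1);
\end{tikzpicture}
\caption{The step $abc\longrightarrow cbba$ by the production $(u,v)=(ab,bba)$.
The shaded words $u$ and $v$ take the same amount of time, whatever their
lengths. The token $c$ belongs to both windows.}
\label{fig:step}
\end{figure}

\paragraph{From a plan to a derivation.}
Fix a plan. Call a time $t$ \emph{good} if a marker starts at $t$ and the plan
spells on $[t,t+1]$ some word reachable from $\wi$. By~\eqref{rule:init} there
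is a good time. The plan is finite, so there is a greatest one, $t$. Let $w$ be
its word, and apply~\eqref{rule:step} to a marker that starts at $t$.

Suppose that the disjunct of a production $(u,v)$ holds, and let $t'=\st(o')$.
The plan spells $u$ on $[t,t']$ and $v$ on $[t+1,t'+1]$. We have $t'\le t+1$,
and $t<t'$ because $u$ is non-empty. By Claim~\ref{cl:prefix}, $w=uz$ with $z$
spelled on $[t',t+1]$. So $zv$ is spelled on $[t',t'+1]$, and
$w\longrightarrow zv$. Thus $t'$ is good, which contradicts the choice of $t$.

Hence the first disjunct holds, that is, the plan spells $\wf$ on $[t,t+1]$. By
Claim~\ref{cl:prefix}, $\wf=w$, so $\wf$ is reachable from $\wi$.

\paragraph{From a derivation to a plan.}
Let $\wi=w_0\longrightarrow\cdots\longrightarrow w_k=\wf$. We choose times
$0=t_0<\cdots<t_k$ and build a timeline of letter tokens in stages. After stage
$i$, it ends at time $t_i+1$ and spells $w_i$ on $[t_i,t_i+1]$.

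Stage $0$ lays down the letters of $w_0$, each with duration $1/|w_0|$. For
stage $i+1$, write $w_i=uz$ and $w_{i+1}=zv$ with $(u,v)\in N$. Let $t_{i+1}$ be
the time at which the prefix $u$ of $w_i$ ends, so that
$t_i<t_{i+1}\le t_i+1$. Append the letters of $v$, each with duration
$(t_{i+1}-t_i)/|v|$. The timeline now ends at time $t_{i+1}+1$ and spells
\[
  u\text{ on }[t_i,t_{i+1}],\qquad
  z\text{ on }[t_{i+1},t_i+1],\qquad
  v\text{ on }[t_i+1,t_{i+1}+1].
\]
In particular, it spells $w_{i+1}$ on $[t_{i+1},t_{i+1}+1]$, as required.

Finally, for $0\le i\le k$, insert a marker $(\#,0)$ just before the letter
token that starts at $t_i$. This changes no start or end time. The marker at
$t_0$ witnesses~\eqref{rule:init}. For $i<k$, the marker at $t_i$ satisfies the
disjunct of~\eqref{rule:step} for the production used in
$w_i\longrightarrow w_{i+1}$, with $o'$ the marker at $t_{i+1}$. The marker at
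$t_k$ satisfies the first disjunct. There are no other markers, so the timeline
is a plan, and hence a future plan.
\end{proof}

\begin{remark}
The definitions of~\cite{BozzelliMMP19} allow tokens of duration zero, but
Theorem~\ref{thm:main} does not depend on them. Take $V=A\times\{0,1\}$, with all
transitions allowed and all durations in $\left]0,\infty\right[$. Regard a token
with value $(a,b)$ as a letter token for $a$ and, if $b=1$, also as a marker.
Replace each existential statement by the disjunction over all choices of such
values for its quantifiers, and write one copy of~\eqref{rule:step} for each
trigger value $(a,1)$. The proof is the same, except that its last step sets
$b=1$ exactly in the tokens that start at $t_0,\ldots,t_k$, instead of inserting
markers. This variant has $|A|$ trigger rules. It is computable, although its
size is exponential in the lengths of the words of the instance.
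\end{remark}

\begin{thebibliography}{99}

\bibitem{AlurD94}
R.~Alur and D.~L. Dill.
A theory of timed automata.
\emph{Theoretical Computer Science} 126(2):183--235, 1994.

\bibitem{AlurH94}
R.~Alur and T.~A. Henzinger.
A really temporal logic.
\emph{Journal of the ACM} 41(1):181--204, 1994.

\bibitem{BouyerBC06}
P.~Bouyer, L.~Bozzelli, and F.~Chevalier.
Controller synthesis for MTL specifications.
In \emph{Proc.\ CONCUR}, 2006.

\bibitem{BozzelliMMP18a}
L.~Bozzelli, A.~Molinari, A.~Montanari, and A.~Peron.
Decidability and complexity of timeline-based planning over dense temporal
domains.
In \emph{Proc.\ KR}, pages 627--628, 2018.

\bibitem{BozzelliMMP18b}
L.~Bozzelli, A.~Molinari, A.~Montanari, and A.~Peron.
Complexity of timeline-based planning over dense temporal domains: exploring the
middle ground.
In \emph{Proc.\ GandALF}, EPTCS 277, pages 191--205, 2018.

\bibitem{BozzelliMMP19}
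L.~Bozzelli, A.~Molinari, A.~Montanari, and A.~Peron.
Undecidability of future timeline-based planning over dense temporal domains.
arXiv:1904.09184, 2019.

\bibitem{BozzelliMMP20}
L.~Bozzelli, A.~Molinari, A.~Montanari, and A.~Peron.
Undecidability of future timeline-based planning over dense temporal domains.
In \emph{Proc.\ ICTCS}, CEUR Workshop Proceedings 2756, pages 155--166, 2020.

\bibitem{BozzelliMMPW20}
L.~Bozzelli, A.~Molinari, A.~Montanari, A.~Peron, and G.~Woeginger.
Timeline-based planning over dense temporal domains.
\emph{Theoretical Computer Science}, 2020.

\bibitem{BozzelliMP22}
L.~Bozzelli, A.~Montanari, and A.~Peron.
Complexity issues for timeline-based planning over dense time under future and
minimal semantics.
\emph{Theoretical Computer Science}, 2022.

\bibitem{BrihayeEGHMS16}
T.~Brihaye, M.~Esti\'evenart, G.~Geeraerts, H.-M. Ho, B.~Monmege, and
N.~Sznajder.
Real-time synthesis is hard!
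arXiv:1606.07124, 2016.

\bibitem{MayerOU16}
M.~Cialdea Mayer, A.~Orlandini, and A.~Umbrico.
Planning and execution with flexible timelines: a formal account.
\emph{Acta Informatica} 53(6--8):649--680, 2016.

\bibitem{DavisSW94}
M.~D. Davis, R.~Sigal, and E.~J. Weyuker.
\emph{Computability, Complexity, and Languages}.
Second edition, Academic Press, 1994.

\bibitem{GiganteMCO17}
N.~Gigante, A.~Montanari, M.~Cialdea Mayer, and A.~Orlandini.
Complexity of timeline-based planning.
In \emph{Proc.\ ICAPS}, pages 116--124, 2017.

\bibitem{LasotaW08}
S.~Lasota and I.~Walukiewicz.
Alternating timed automata.
\emph{ACM Transactions on Computational Logic} 9(2), 2008.

\bibitem{Muscettola94}
N.~Muscettola.
HSTS: integrating planning and scheduling.
In \emph{Intelligent Scheduling}, pages 169--212. Morgan Kaufmann, 1994.

\bibitem{OuaknineW07}
J.~Ouaknine and J.~Worrell.
On the decidability and complexity of Metric Temporal Logic over finite words.
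\emph{Logical Methods in Computer Science} 3(1), 2007.

\bibitem{Post43}
E.~L. Post.
Formal reductions of the general combinatorial decision problem.
\emph{American Journal of Mathematics} 65(2):197--215, 1943.

\bibitem{Post47}
E.~L. Post.
Recursive unsolvability of a problem of Thue.
\emph{Journal of Symbolic Logic} 12(1):1--11, 1947.

\end{thebibliography}

\end{document}
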